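\documentclass[review,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\QQD}{\mathrm{QQD}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\pf}[1]{\par\vspace{2mm}\noindent\textbf{\textit{Proof of #1}}.}

\begin{document}
\begin{frontmatter}

\title{A one-run proof of the lower bound for the qualitative-quantitative discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

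\begin{abstract}
The qualitative-quantitative discrepancy (QQD) of Zhang, Yang and Zhou measures how evenly a design with both types of factors fills its region. Their main theorem is a lower bound of the QQD for all U-type designs. Its known proof tabulates the distances between all pairs of runs, with separate counts for qualitative, odd-level and even-level factors. In this paper, the theorem is proved without these counts. Subtracting one run from all the runs only permutes each column, so the product of the kernel values at that run is known at once. The argument bounds the contribution of each run separately and gives one formula for all numbers of levels. The same cyclic structure yields short proofs of the optimality of full factorial designs and of the results on the balance pattern. It also shows that the lower bound holds for unbalanced designs.
\end{abstract}

\end{frontmatter}

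\section{Introduction}\label{intro}

Many computer experiments have categorical inputs as well as numerical ones. Designs for this situation include the sliced Latin hypercube designs of \cite{Q12} and the marginally coupled designs of \cite{DHL15}. To compare such designs, \cite{ZYZ21} introduced the qualitative-quantitative discrepancy (QQD), which combines the discrete discrepancy (DD) of \cite{HL02} with the wrap-around $L_2$-discrepancy (WD) of \cite{H98}. Their Theorem 3 bounds the QQD from below for U-type designs with arbitrary numbers of levels. We call it the main theorem. It contains the bound of \cite{FLL03} for the DD and that of \cite{ZN08} for the WD; the symmetric case of the latter is due to \cite{FTY05}.

The proof in \cite{ZYZ21}, which is the simplest we know of, follows the approach used for the WD. For each column it finds the distribution of the distances over the $n(n-1)$ ordered pairs of runs. There is one distribution for qualitative factors, and there is a table of two more for quantitative factors with odd and even numbers of levels. These determine the product of all the kernel values, and the arithmetic-geometric mean (AM--GM) inequality finishes the proof.

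The distributions are not needed. For example, take the following design from \cite{ZYZ21}, with $2$, $8$ and $8$ levels, and subtract its fifth run from every run modulo the numbers of levels:
\[
\begin{pmatrix}
0&0&0&0&1&1&1&1\\
0&2&4&6&1&3&5&7\\
2&0&6&4&5&3&7&1
\end{pmatrix}^{T}
\longrightarrow
\begin{pmatrix}
1&1&1&1&0&0&0&0\\
7&1&3&5&0&2&4&6\\
5&3&1&7&0&6&2&4
\end{pmatrix}^{T}.
\]
The entries of each factor have only been permuted. Since the kernel is a product of functions of these differences, the product of its values at the fifth run does not depend on how the design is arranged. The AM--GM inequality can then be applied to that run alone. Thus we keep the last step of the known proof, and replace the enumeration and its three cases by one permutation.

Two ingredients of this argument are familiar. The invariance of the WD under cyclic shifts goes back to \cite{H98}. Fixing a run is the usual way to count coincidences in a balanced design, see the derivation of Lemma 1 in \cite{ZFLS05}. Here the two are combined, so that all the differences, for both types of factors, are handled together.

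Section \ref{se_qd} writes the QQD in terms of cyclic differences. Section \ref{se_lb} presents the main theorem, and Section \ref{se_bp} treats the balance pattern. Examples and conclusions follow in Sections \ref{egs} and \ref{se_con}, and the Appendix contains the proofs. Theorems 1--5 are numbered as their counterparts in \cite{ZYZ21}, and no result of that paper is assumed. The proof of the main theorem uses only Theorem \ref{th_qd}.

\section{The QQD and cyclic differences}\label{se_qd}

Consider $m=p+q$ factors, the first $p$ qualitative and the last $q$ quantitative. The levels $0,\dots,s_k-1$ of the $k$th factor, $s_k\ge2$, are regarded as the elements of the cyclic group $\Z_{s_k}$. A design $\D$ is a list of $n\ge2$ runs $\x_i=(x_{i1},\dots,x_{im})$ in $G=\Z_{s_1}\times\dots\times\Z_{s_m}$, with repetitions allowed. It is U-type, written $\D\in\cu(n,s_1\cdots s_m)$, if every level occurs $n/s_k$ times in the $k$th column, for each $k$.

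\subsection{The expression of the QQD}

Let $F$ be the uniform distribution on $\chi=\Z_{s_1}\times\dots\times\Z_{s_p}\times[0,1]^q$. Place the level $x$ of a quantitative factor at $(2x+1)/(2s_k)$, and let $F_n$ be the empirical distribution of the resulting $n$ points. By definition,
\begin{equation}\label{def}
\QQD^2(\D)=\int_{\chi^2}\ck(\bt,\z)\,\mathrm{d}(F-F_n)(\bt)\,\mathrm{d}(F-F_n)(\z),
\end{equation}
where, with $\delta$ the Kronecker delta,
\[
\ck(\bt,\z)=\prod_{k\le p}\frac{5+\delta_{t_kz_k}}{4}\prod_{k>p}w(|t_k-z_k|),
\qquad w(d)=\frac32-d(1-d).
\]
Define $f$ on $G$ by $f(r_1,\dots,r_m)=\prod_kf_k(r_k)$, where for $r=0,\dots,s_k-1$,
\[
f_k(r)=\begin{cases}(5+\delta_{r0})/4,&k\le p,\\ w(r/s_k),&k>p.\end{cases}
\]
Note that $f>0$ and $f(\mathbf 0)=(3/2)^m$.

\begin{theorem}\label{th_qd}
For any design $\D$, with differences taken in $G$,
\begin{equation}\label{qd_ex}
\QQD^2(\D)=C+\frac1{n^2}\sum_{i,j=1}^nf(\x_j-\x_i),
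\qquad C=-\left(\frac43\right)^q\prod_{k\le p}\frac{5s_k+1}{4s_k}.
\end{equation}
\end{theorem}

\subsection{The centered quadratic form of the QQD}

This subsection is not needed for the main theorem. Let $N=\prod_ks_k$, and let $\y=(y_a)_{a\in G}$ list the numbers of runs at the level combinations. We also allow continuous designs, in which the $y_a$ are non-negative real numbers with sum $n$ and $F_n$ gives mass $y_a/n$ to $a$. Put $\A=(f(a-b))_{a,b\in G}$.

\begin{lemma}\label{le_center}
With $\bv=\y-(n/N)\one$, we have $\QQD^2(\D)=Q_0+\bv^T\A\bv/n^2$, where
\[
Q_0=C+\prod_{k\le p}\frac{5s_k+1}{4s_k}\prod_{k>p}\left(\frac43+\frac1{6s_k^2}\right).
\]
\end{lemma}

The next lemma is an instance of the discrete form of the convexity criterion of \cite{P49}. For the wrap-around kernel itself, the discrete Fourier coefficients are computed explicitly in \cite{N25}.

\begin{lemma}\label{le_psd}
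For $h=f_k$ and for $h=\log f_k$, the matrix $(h(a-b))_{a,b\in\Z_{s_k}}$ is positive semidefinite.
\end{lemma}

\begin{theorem}\label{th_uni}
Every exact or continuous design satisfies $\QQD^2(\D)\ge Q_0$, with equality when $\y=(n/N)\one$.
\end{theorem}

Hence full factorial designs and their replicates are uniform. For this result \cite{ZYZ21} refer to the quadratic programming argument of \cite{ZFN12}. After centering, there is no optimization problem left to solve.

\section{The lower bound of the QQD}\label{se_lb}

Define $\lambda>0$, which depends only on the parameters of the design, by
\begin{equation}\label{lambda}
\left(\frac32\right)^m\lambda^{n-1}=\prod_{k=1}^m\prod_{r=0}^{s_k-1}f_k(r)^{n/s_k}.
\end{equation}

\begin{theorem}[Main theorem]\label{th_lb}
Let $\D\in\cu(n,s_1\cdots s_m)$. For every $i$, the $n-1$ numbers $f(\x_j-\x_i)$, $j\ne i$, have geometric mean $\lambda$. Consequently,
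\begin{equation}\label{lb1}
\QQD^2(\D)\ge\LB_1=C+\frac1n\left(\frac32\right)^m+\frac{n-1}{n}\,\lambda,
\end{equation}
with equality if and only if $f(\x_j-\x_i)=\lambda$ for all $i\ne j$.
\end{theorem}

\begin{remark}\label{re_same}
The number $\LB_1$ is exactly the bound of \cite{ZYZ21}. To recover their notation, put
\[
\alpha_k=\frac{n-s_k}{s_k(n-1)},\qquad \beta_k=\frac{n}{s_k(n-1)}.
\]
By (\ref{lambda}), the $k$th factor contributes $(3/2)^{\alpha_k}\prod_{r=1}^{s_k-1}f_k(r)^{\beta_k}$ to $\lambda$. For $k\le p$ this is $(5/4)(6/5)^{\alpha_k}$, because $\alpha_k+(s_k-1)\beta_k=1$. For $k>p$ the terms $r$ and $s_k-r$ are equal, and the middle term, if there is one, has $f_k(s_k/2)=5/4$. Therefore
\begin{align*}
\lambda={}&\left(\frac54\right)^p\left(\frac65\right)^{\sum_{k\le p}\alpha_k}
\left(\frac32\right)^{\sum_{k>p}\alpha_k}
\left(\frac54\right)^{\sum_{k>p,\ s_k\text{ even}}\beta_k}\\
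&\times\prod_{k>p}\ \prod_{1\le r<s_k/2}
\left(\frac32-\frac{2r(2s_k-2r)}{4s_k^2}\right)^{2\beta_k},
\end{align*}
which is their expression. The distinction between odd and even $s_k$ appears only when the product (\ref{lambda}) is folded in half.
\end{remark}

Theorem \ref{th_lb} has the same hypotheses as the original. With the help of Lemma \ref{le_psd}, the U-type condition can also be removed.

\begin{proposition}\label{pr_unb}
Inequality (\ref{lb1}) holds for every design with $n\ge2$ runs in $G$, whether or not the $s_k$ divide $n$.
\end{proposition}

\section{The QQD and the balance pattern}\label{se_bp}

The balance pattern was linked to the WD by \cite{FLW03} and to the DD by \cite{QL06}. For a non-empty set $u$ of columns, let $N_u=\prod_{k\in u}s_k$, let $n_c$ be the number of runs taking the level combination $c$ on $u$, and put
\[
B_u=\sum_c\left(n_c-\frac n{N_u}\right)^2.
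\]
The balance pattern consists of the averages $B_k(\D)=\sum_{|u|=k}B_u\big/\binom mk$. \cite{ZYZ21} connect it to the QQD by converting it into coincidences of rows and then summing the constants that arise. In Lemma \ref{le_center} the frequencies are already centered, so the $B_u$ appear directly.

\begin{theorem}\label{th_bp}
If all the quantitative factors of $\D$ have two levels, then
\[
\QQD^2(\D)=Q_0+\frac1{n^2}\left(\frac54\right)^m\sum_{k=1}^m5^{-k}\binom mkB_k(\D).
\]
\end{theorem}

\begin{theorem}\label{th_lb2}
Under the same condition, with $r_u$ the remainder of $n$ modulo $N_u$,
\[
\QQD^2(\D)\ge\LB_2=Q_0+\frac1{n^2}\left(\frac54\right)^m
\sum_{u\ne\emptyset}5^{-|u|}\,r_u\left(1-\frac{r_u}{N_u}\right).
\]
\end{theorem}

\begin{remark}
For $\D\in\cu(n,s^p2^q)$, we have $Q_0=\left(\frac{5s+1}{4s}\right)^p\left[\left(\frac{11}8\right)^q-\left(\frac43\right)^q\right]$. There are $\binom p{k_1}\binom q{k_2}$ sets $u$ with $k_1$ qualitative and $k_2$ quantitative columns, each with $N_u=s^{k_1}2^{k_2}$. This gives Theorems 4 and 5 of \cite{ZYZ21}.
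\end{remark}

\section{Illustrative examples}\label{egs}

The first example checks (\ref{lambda}) against a known value, and the second uses the equality condition.

\begin{example}
Take $n=8$, with seven two-level qualitative factors and seven four-level quantitative factors. The values of $f_k$ are $(3/2,5/4)$ and $(3/2,21/16,5/4,21/16)$, respectively. Thus $\lambda=(3/2)^4(5/4)^6(21/16)^4$ and
\[
\LB_1=-\left(\frac{11}6\right)^7+\frac18\left(\frac32\right)^{14}+\frac78\lambda\approx17.0235,
\]
the value attained in Example 5 of \cite{ZYZ21}.
\end{example}

\begin{example}
Take $p=1$, $q=2$ and the five runs $(i,i,2i)$, $i\in\Z_5$. In the difference of two distinct runs, one quantitative entry is $\pm1$ and the other is $\pm2$. All the off-diagonal kernel values therefore equal $\frac54\cdot\frac{67}{50}\cdot\frac{63}{50}$, which must be their geometric mean $\lambda$. Hence $\QQD^2(\D)=\LB_1\approx0.0523$. By Proposition \ref{pr_unb}, no five-run design in $\Z_5^3$, balanced or not, has a smaller QQD.
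\end{example}

\section{Conclusion}\label{se_con}

The general lower bound of the QQD follows from the fact that a cyclic shift permutes a balanced column, together with the AM--GM inequality. No distribution of distances has to be found, and the type of a factor and the parity of its number of levels play no part. The estimate of the double sum in (\ref{qd_ex}) uses only the positivity of the $f_k$. It therefore applies to any positive product kernel that depends on cyclic differences, for instance one giving unequal weights to the factors.

\section*{Appendix}

The first two proofs make up the complete proof of the main theorem.

\pf{Theorem \ref{th_qd}}
Since $w(d)=w(1-d)$, we have $w(|t-z|)=w((t-z)\bmod 1)$. Thus $\ck(\bt,\z)$ depends only on $\bt-\z$, taken modulo $s_k$ in the qualitative coordinates and modulo $1$ in the others. In particular, its value at the $j$th and $i$th design points is $f(\x_j-\x_i)$. As $F$ is invariant under these cyclic shifts and $\int_0^1w=4/3$, for every $\z$ we have
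\[
\int_\chi\ck(\bt,\z)\,\mathrm{d}F(\bt)=\int_\chi\ck(\bt,\mathbf 0)\,\mathrm{d}F(\bt)=-C.
\]
Expanding (\ref{def}) gives $-C+2C+n^{-2}\sum_{i,j}f(\x_j-\x_i)$.
\hfill$\blacksquare$

\pf{Theorem \ref{th_lb}}
Fix $i$. Subtracting $x_{ik}$ permutes $\Z_{s_k}$, so the differences $x_{jk}-x_{ik}$, $j=1,\dots,n$, take each value $n/s_k$ times. Hence
\[
\prod_{j=1}^nf(\x_j-\x_i)=\prod_{k=1}^m\prod_{r=0}^{s_k-1}f_k(r)^{n/s_k}
=\left(\frac32\right)^m\lambda^{n-1}.
\]
The term $j=i$ is $(3/2)^m$, so the other $n-1$ terms have geometric mean $\lambda$. By the AM--GM inequality,
\[
\sum_{j=1}^nf(\x_j-\x_i)\ge\left(\frac32\right)^m+(n-1)\lambda,
\]
with equality if and only if those terms all equal $\lambda$. Summing over $i$ in (\ref{qd_ex}) proves the theorem.
\hfill$\blacksquare$

\vspace{2mm}
We now turn to the remaining results.

\pf{Lemma \ref{le_center}}
The expansion in the proof of Theorem \ref{th_qd}, with masses $y_a/n$, gives $\QQD^2(\D)=C+\y^T\A\y/n^2$. The matrix $\A$ is symmetric and $\A\one=N\bar f\,\one$, where $\bar f$ is the mean of $f$ on $G$. Since $\one^T\bv=0$,
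\begin{equation}\label{split}
\y^T\A\y=n^2\bar f+\bv^T\A\bv.
\end{equation}
Finally, $\bar f$ is the product of the means of the $f_k$, and $\sum_{r=0}^{s-1}r(s-r)=s(s^2-1)/6$ gives $C+\bar f=Q_0$.
\hfill$\blacksquare$

\pf{Lemma \ref{le_psd}}
Write $s=s_k$. The function $h$ is positive and even on $\Z_s$. Its second difference $g(r)=h(r+1)-2h(r)+h(r-1)$ is non-negative for $r\ne0$. For $k\le p$, this holds because $h$ is constant off $0$ and larger at $0$. For $k>p$, it holds because $w(0)=w(1)$ and both $w$ and $\log w$ are convex on $[0,1]$; indeed $w''=2$ and $ww''-(w')^2\ge5/2-1>0$.

The eigenvalues of the circulant matrix $(h(a-b))$ are $\hat h(\theta)=\sum_rh(r)\cos r\theta$, with $\theta=2\pi l/s$, $l=0,\dots,s-1$. Clearly $\hat h(0)>0$. For $l\neq0$, shifting the index of summation and using $\sum_rg(r)=0$ gives
\[
(2-2\cos\theta)\hat h(\theta)=-\sum_rg(r)\cos r\theta=\sum_{r\ne0}g(r)(1-\cos r\theta)\ge0,
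\]
so $\hat h(\theta)\ge0$.
\hfill$\blacksquare$

\pf{Theorem \ref{th_uni}}
The matrix $\A$ is the Kronecker product of the matrices $(f_k(a-b))$, so it is positive semidefinite by Lemma \ref{le_psd}. Now apply Lemma \ref{le_center}.
\hfill$\blacksquare$

\pf{Proposition \ref{pr_unb}}
Apply the splitting (\ref{split}) to the matrix $(\log f_k(a-b))$ and the level frequencies of the $k$th column. By Lemma \ref{le_psd},
\[
\sum_{i,j=1}^n\log f_k(x_{jk}-x_{ik})\ge\frac{n^2}{s_k}\sum_{r=0}^{s_k-1}\log f_k(r).
\]
Sum over $k$, exponentiate and divide by the $n$ diagonal terms. By (\ref{lambda}), the result is $\prod_{i\ne j}f(\x_j-\x_i)\ge\lambda^{n(n-1)}$. The AM--GM inequality and (\ref{qd_ex}) give (\ref{lb1}).
\hfill$\blacksquare$

\pf{Theorem \ref{th_bp}}
Here $f_k(r)=\frac54(1+\frac15\delta_{r0})$ for all $k$. Writing $a_u$ for the restriction of $a$ to $u$, we obtain
\[
f(a-b)=\left(\frac54\right)^m\sum_{u\subseteq\{1,\dots,m\}}5^{-|u|}\delta_{a_ub_u}.
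\]
Moreover, $\sum_{a,b}v_av_b\delta_{a_ub_u}=\sum_c\big(\sum_{a:\,a_u=c}v_a\big)^2$, which is $B_u$ for $u\ne\emptyset$ and $0$ for $u=\emptyset$. Substitution in Lemma \ref{le_center} gives the formula.
\hfill$\blacksquare$

\pf{Theorem \ref{th_lb2}}
The $N_u$ integers $e_c=n_c-\lfloor n/N_u\rfloor$ have sum $r_u$ and satisfy $e_c^2\ge e_c$. Hence $B_u=\sum_ce_c^2-r_u^2/N_u\ge r_u-r_u^2/N_u$, and the bound follows from Theorem \ref{th_bp}.
\hfill$\blacksquare$

\end{document}
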